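# A Short Proof of the Error Estimates for the Improved Yau–Yau Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved Yau–Yau filter of Yau and Niu alternates a quasi-Monte Carlo prediction with a multiplicative correction. Its main guarantees are a local error $O(\Delta t^2+D^*(n))$ and a global error $O(\Delta t+D^*(n)/\Delta t)$, for time step $\Delta t$ and star-discrepancy $D^*(n)$. We give a short proof of both in the setting of their analysis: a cube, the exact propagator kernel, and an observation term treated as a bounded operator. Besides regularity and stability, we assume an explicit bounded-variation condition, which repairs a quadrature step of the original argument. The proof compares the algorithm with the exact density propagated to the end of the current step. At each point, their difference solves a scalar linear equation with forcing $O(\Delta t)$. The same argument gives the global bound in mean square for the Itô equation, where the local term $\Delta t^2$ must be replaced by $\Delta t^{3/2}$. As in the original, the coefficient of $D^*(n)$ contains the variation of the kernel, which depends on $\Delta t$.

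## 1 Introduction

Nonlinear filtering asks for the conditional law of a hidden diffusion given a noisy record of it. For linear Gaussian models the answer is the Kalman–Bucy filter [10]. In general, the unnormalized conditional density solves the Duncan–Mortensen–Zakai (DMZ) equation [19], which must be discretized in time and space.

Splitting methods do this by separating prediction from correction [2, 11]. For deterministic equations their error is analyzed by expanding the variation-of-constants formula [9], or by applying it twice [8], and then summing the local errors. For stochastic equations a direct summation gives only order one half, as in [14], and order one usually requires a separate estimate of the mean local error [12]. Picard [15] obtained first-order convergence for filtering functionals, and Crisan and Ortiz-Latorre [5] extended it to higher orders using Malliavin calculus. Gyöngy and Krylov [7] obtained order one in Sobolev norms by comparing equations driven by different clocks.

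The Yau–Yau filter [18] moves the expensive part of the prediction offline. Recently, Yau and Niu [17] proposed a version that evaluates the prediction on quasi-Monte Carlo (QMC) points. Their main result, the pair of estimates in [17, Theorems 5.11 and 5.12], concludes a chain of six theorems. That chain uses the Baker–Campbell–Hausdorff formula, bounds on nested commutators, and two quadrature estimates in operator norm.

In this work, we replace the chain by one differential identity and one quadrature lemma. Three observations make this possible: (i) **comparison with the predicted density** removes the differential operator from the error equation; (ii) **the correction is exact at the nodes**, so there is no online quadrature error; (iii) **one scalar Grönwall inequality** controls the global error directly, without a local error theorem. No exponential is expanded and no nested commutator occurs.

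Under the regularity, stability and variation conditions stated below, Theorem 4.3 gives both estimates of [17] in the operator setting of that paper. Our regularity and stability conditions follow from those of [17]. The variation condition says slightly more than is printed there, because the operator-norm quadrature estimate of [17] is false (Remark 4.5). The same proof treats Brownian observations, with the same global order and the sharp local order $3/2$. As in [17, Section 5], the errors due to domain truncation, kernel approximation and restarting are not included.

The ingredients are classical, and first-order convergence in time is not new. The predicted density is standard in filtering theory [16]. Without noise, differentiating it is the variation-of-constants device behind [8, 9], which are the closest antecedents of our argument. Following a scheme inside a step by its stochastic subflow is also standard [4]. Lemma 4.2 combines the Koksma–Hlawka inequality [13] with the algebra property of Hardy–Krause variation [3], and we prove it through the measure representation used in [1]. Our contribution is the reduction of the fully discrete analysis, in both settings, to the scalar equation (A.2).

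## 2 Improved Yau–Yau Algorithm

### 2.1 Continuous-Time Filtering Problem

The state $X_t\in\mathbb R^r$ and the observation $Y_t\in\mathbb R^m$ obey
$$
dX_t=f(X_t)\,dt+dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{2.1}
$$
with independent standard Brownian motions $V$ and $W$. Following [17], we work on $\Omega=[-R,R]^r$ with zero Dirichlet conditions. Put
$$
A\sigma=\tfrac12\Delta\sigma-\nabla\cdot(f\sigma),\qquad P_t=e^{At}.
$$
With the convention $W^0_t=t$, we write the DMZ equation as
$$
d\sigma=A\sigma\,dt+\sum_{j=0}^m c_j\,\sigma\,dW^j_t,\qquad \sigma(0)=\sigma_0. \tag{2.2}
$$
This notation covers two settings.

- **Operator setting.** Here $c_1=\dots=c_m=0$, and $c_0=B$ is a bounded deterministic function of $(x,t)$. This is the setting of the proofs in [17], which take $T_{\Delta t}=e^{(A+B)\Delta t}$ as the exact step and identify $e^{B\Delta t}$ with the online factor. That identification amounts to $B=h^\top\dot Y-\frac12|h|^2$.
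- **Itô setting.** Here $c_0=h(x)^\top h(X_t)$ and $c_j=h_j(x)$ for $j\ge1$. Then (2.2) is the equation $d\sigma=A\sigma\,dt+\sigma h^\top dY_t$ under the law of the model (2.1).

In both settings, (2.2) is understood in the mild form
$$
\sigma(t)=P_t\sigma_0+\sum_{j=0}^m\int_0^tP_{t-\theta}\big[(c_j\sigma)(\theta)\big]\,dW^j_\theta. \tag{2.3}
$$

### 2.2 Offline-Online Scheme

Let $\Delta t=T/N$ and $\tau_k=k\Delta t$, and fix nodes $x_1,\dots,x_n\in\Omega$.

**Offline stage (Prediction).** As in [17, Definitions 5.5 and 5.6], the exact propagator has a bounded kernel $K=K_{\Delta t}\ge0$, and $\widetilde T_n$ is its QMC approximation:
$$
(P_{\Delta t}\phi)(y)=\frac1{|\Omega|}\int_\Omega K(x,y)\phi(x)\,dx,\qquad
(\widetilde T_n\phi)(y)=\frac1n\sum_{i=1}^nK(x_i,y)\phi(x_i).
$$

**Online stage (Correction).** For each $x$, let $M_{s,t}(x)$ solve
$$
d_tM_{s,t}=M_{s,t}\sum_{j=0}^mc_j\,dW^j_t,\qquad M_{s,s}=1. \tag{2.4}
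$$
In the Itô setting, and in the operator setting with $B=h^\top\dot Y-\frac12|h|^2$, this is the likelihood factor
$$
M_{s,t}=\exp\big\{h^\top(Y_t-Y_s)-\tfrac12|h|^2(t-s)\big\}.
$$

The algorithm is
$$
u_0=\sigma_0,\qquad u_{k+1}=M_{\tau_k,\tau_{k+1}}\,Qu_k, \tag{2.5}
$$
with $Q=P_{\Delta t}$ for the time-discrete scheme and $Q=\widetilde T_n$ for the QMC scheme. In the latter case, the values $u_k(x_i)$ follow the matrix-vector recursion of [17].

**Remark 2.1.** Definitions 5.8 and 5.9 of [17] write the correction as an average over $\Omega$, which would turn every density into a constant. We use pointwise multiplication, as do the algorithm and Section 3 of [17]. Thus the QMC step $S^n_{\Delta t}$ of [17] is $M_{\tau_k,\tau_{k+1}}\widetilde T_n$.

## 3 Convergence Analysis

For a possibly random function $\phi$ on $\Omega$, let
$$
\|\phi\|=\sup_{y\in\Omega}\big(\mathbb E|\phi(y)|^2\big)^{1/2}.
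$$
In the operator setting this is the supremum norm used in [17]. Define the prediction defect and the local order by
$$
\eta(s)=\|(P_{\Delta t}-Q)\sigma(s)\|,\qquad
p=\begin{cases}2&\text{in the operator setting,}\\ 3/2&\text{in the Itô setting.}\end{cases}
$$
Throughout, $C$ depends only on $T$, $m$ and the constants $\Lambda$, $L$ introduced below.

**Theorem 3.1 (Local and global error).** *Under Assumption 3.2, for $0\le s\le T-\Delta t$,*
$$
\|\sigma(s+\Delta t)-M_{s,s+\Delta t}\,Q\sigma(s)\|\le C\big(\Delta t^{\,p}+\eta(s)\big). \tag{3.1}
$$
*If Assumption 3.3 also holds, then in both settings*
$$
\max_{k\le N}\|\sigma(\tau_k)-u_k\|\le C\Big(\Delta t+\sum_{k<N}\eta(\tau_k)\Big). \tag{3.2}
$$

Appendix A.1 contains the proof. The two hypotheses are as follows.

**Assumption 3.2 (Regularity Conditions).** There is a Banach space $\mathcal E$ of Borel functions on $\Omega$ with $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal E}$, which in the Itô setting is a separable Hilbert space. For some $\Lambda\ge1$, all $t\in[0,T]$ and all $j$:

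- $A$ generates a strongly continuous semigroup on $\mathcal E$ with $\|P_t\|_{\mathcal E\to\mathcal E}\le\Lambda$, and (2.3) holds in $\mathcal E$;
- $|c_j|\le\Lambda$;
- each of $\phi=\sigma(t)$ and $\phi=(c_j\sigma)(t)$ lies in the domain of $A$, with $\mathbb E\|\phi\|_{\mathcal E}^2+\mathbb E\|A\phi\|_{\mathcal E}^2\le\Lambda^2$.

**Assumption 3.3 (Stability Condition).** $\|Q\|_{\infty\to\infty}\le e^{L\Delta t}$ for some $L\ge0$.

**Remark 3.4 (The hypotheses of Yau and Niu).** Under [17, Assumption 3.2], $A$ and $A+B$ generate strongly continuous semigroups, the solution stays in their domains, and $B$ and $[B,A]$ are bounded. Duhamel's formula then gives (2.3), and the functions
$$
A\sigma(t)=e^{(A+B)t}(A+B)\sigma_0-B\sigma(t),\qquad AB\sigma(t)=BA\sigma(t)-[B,A]\sigma(t)
$$
are bounded on $[0,T]$. So Assumption 3.2 holds. The second-order expansion and the higher commutator bounds assumed in [17] are not needed.

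The stability hypothesis of [17] is $\|MQ\|_{\infty\to\infty}\le1+L\Delta t$, where $M=e^{B\Delta t}$. Since $|M^{-1}|\le e^{\Lambda\Delta t}$, it implies Assumption 3.3 with $L+\Lambda$ in place of $L$.

For $Q=P_{\Delta t}$ we have $\eta=0$, so Theorem 3.1 contains the time-discrete estimates [17, Theorems 3.1 and 3.3] in the supremum norm.

## 4 Error Analysis under Low-Discrepancy Sampling

It remains to bound $\eta$ for $Q=\widetilde T_n$. Write
$$
\operatorname{Err}(\phi)=\frac1{|\Omega|}\int_\Omega\phi\,dx-\frac1n\sum_{i=1}^n\phi(x_i),\qquad
D^*(n)=\sup_{z\in\Omega}\big|\operatorname{Err}(\mathbf 1_{\{\cdot\,\le z\}})\big|,
$$
where inequalities between points are coordinatewise.

**Definition 4.1 (Hardy–Krause variation).** Suppose that the mixed derivatives $\partial_U\phi=\big(\prod_{i\in U}\partial_i\big)\phi$ are continuous for all $U\subseteq\{1,\dots,r\}$. Let $\mathbf R=(R,\dots,R)$, and let $(z_U,\mathbf R)$ be the point with coordinates $z_i$ for $i\in U$ and $R$ otherwise. Set
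$$
V_{\rm HK}(\phi)=\sum_{U\ne\emptyset}\int_{[-R,R]^U}|\partial_U\phi(z_U,\mathbf R)|\,dz_U,\qquad
\|\phi\|_{\rm HK}=|\phi(\mathbf R)|+V_{\rm HK}(\phi).
$$

**Lemma 4.2 (Koksma–Hlawka inequality for products).** *For such functions $\phi_1,\dots,\phi_\ell$,*
$$
|\operatorname{Err}(\phi_1\cdots\phi_\ell)|\le\|\phi_1\|_{\rm HK}\cdots\|\phi_\ell\|_{\rm HK}\,D^*(n).
$$

See Appendix A.2 for the proof.

### 4.1 Local and Global QMC Error Estimates

**Theorem 4.3 (Main error estimates).** *Let $Q=\widetilde T_n$. Under Assumptions 3.2 and 4.4, for $0\le k<N$,*
$$
\|\sigma(\tau_{k+1})-M_{\tau_k,\tau_{k+1}}\widetilde T_n\sigma(\tau_k)\|\le C\big(\Delta t^{\,p}+\Gamma D^*(n)\big). \tag{4.1}
$$
*If Assumption 3.3 also holds, then*
$$
\boxed{\ \max_{k\le N}\|\sigma(\tau_k)-u_k\|\le C\Big(\Delta t+\Gamma\,\frac{D^*(n)}{\Delta t}\Big).\ } \tag{4.2}
$$

The proof is in Appendix A.3. The constant $\Gamma$ comes from the following hypothesis.

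**Assumption 4.4 (Variation Conditions).** As in [17], $\|P_{\Delta t}\|_{\infty\to\infty}\le\Lambda$ and $V_{\rm HK}(K(\cdot,y))\le C_A$ for all $y$. In addition, one of the following holds.

- **(a) Condition on the solution.** $\mathbb E\|\sigma(t)\|_{\rm HK}^2\le\Lambda^2$ on $[0,T]$. In this case put $\Gamma=1+C_A$.
- **(b) Condition on the data, in the operator setting.** $\|\sigma_0\|_{\rm HK}\le\Lambda$, every online factor has variation at most $C_B$, and $V_{\rm HK}(K(x,\cdot))\le C_A$ for all $x$. In this case put $\Gamma=(1+C_A)^2(1+C_B)$.

In the operator setting with time-independent $B$, the conclusions read
$$
\|T_{\Delta t}\sigma(\tau_k)-S^n_{\Delta t}\sigma(\tau_k)\|_\infty\le C_1\Delta t^2+C_2D^*(n),
$$
$$
\|\sigma(T)-(S^n_{\Delta t})^N\sigma_0\|_\infty\le C_3\Big(\Delta t+\frac{D^*(n)}{\Delta t}\Big).
$$
These are the estimates of [17, Theorems 5.11 and 5.12], with $C_A$ and $C_B$ absorbed into the constants as they are there.

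### 4.2 Scope and Sharpness

**Remark 4.5 (Role of the variation conditions).** Theorem 5.7 of [17] asserts that $\|P_{\Delta t}-\widetilde T_n\|_{\infty\to\infty}\le C_AD^*(n)$. This cannot hold as $D^*(n)\to0$. Take smooth functions $0\le\phi\le1$ that vanish at the nodes and tend to $1$ almost everywhere. Then $\widetilde T_n\phi=0$, so the operator norm is at least $\|P_{\Delta t}1\|_\infty$ for every $n$.

The variation of the function being integrated must therefore enter. Condition (a) is a precise form of the smoothness of the solution that [17] leaves unspecified. Condition (b) uses only a smooth initial density and the constants $C_A$, $C_B$ of [17], but it asks for the kernel bound in both arguments, whereas [17] states it in one. For the explicit kernel of [17, Theorem 4.2], which is Gaussian in its second argument, the second variation is automatically finite.

The proof also gives $\sup K\le\Lambda+2C_A$. For a heat kernel, $C_A$ thus grows at least like $\Delta t^{-r/2}$, both here and in [17].

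The next proposition is not used in the proof of Theorem 4.3. It exhibits Itô models that satisfy the hypotheses, and shows that $p=3/2$ cannot be improved in that setting.

**Proposition 4.6 (Smooth data).** *Consider the Itô setting, with $f$, $h$ and $\sigma_0$ smooth and compactly supported in the interior of $\Omega$. Then Assumptions 3.2 and 4.4(a) hold, and Assumption 3.3 holds for $\widetilde T_n$ whenever $\Gamma D^*(n)\le\Delta t$, with $\Lambda$ and $L$ independent of $\Delta t$ and $n$. If $\Gamma D^*(n)\le\Delta t^2$, then for each $y$, as $\Delta t\to0$,*
$$
\mathbb E|\sigma(\Delta t)(y)-u_1(y)|^2=\frac{\Delta t^3}{3}\sum_{j=1}^m\big|\big(A(h_j\sigma_0)-h_jA\sigma_0\big)(y)\big|^2+o(\Delta t^3).
$$

The expression $A(h_j\sigma_0)-h_jA\sigma_0$ equals $\nabla h_j\cdot\nabla\sigma_0+(\frac12\Delta h_j-f\cdot\nabla h_j)\sigma_0$, which is nonzero in general. The proposition is proved in Appendix A.4.

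## 5 Conclusions

Within one step, the error of the improved Yau–Yau filter relative to the predicted density solves a scalar linear equation with forcing $O(\Delta t)$. Between steps, it is multiplied by the prediction operator and receives one quadrature defect. Under Assumptions 3.2, 3.3 and 4.4, these two facts give the global bound $O(\Delta t+\Gamma D^*(n)/\Delta t)$ in both the operator and Itô settings. The same equation gives the local time orders, $2$ and $3/2$ respectively.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 3.1

**The error equation.** Fix a step $[s,\tau]$ with $\tau=s+\Delta t$, a point $y\in\Omega$, and a function $u$ that is measurable at time $s$ and has $\|u\|<\infty$. For $s\le t\le\tau$, set
$$
\varepsilon(t)=\big(P_{\tau-t}\sigma(t)-M_{s,t}\,Qu\big)(y).
$$
Its endpoint values are
$$
\varepsilon(s)=\big(Q(\sigma(s)-u)+(P_{\Delta t}-Q)\sigma(s)\big)(y),\qquad
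\varepsilon(\tau)=\big(\sigma(\tau)-M_{s,\tau}Qu\big)(y). \tag{A.1}
$$
Applying the bounded linear functional $\phi\mapsto(P_{\tau-t}\phi)(y)$ to (2.3) gives
$$
(P_{\tau-t}\sigma(t))(y)=(P_\tau\sigma_0)(y)+\sum_{j=0}^m\int_0^tP_{\tau-\theta}\big[(c_j\sigma)(\theta)\big](y)\,dW^j_\theta .
$$
The integrands no longer depend on $t$. Together with (2.4), this yields
$$
\boxed{\ d\varepsilon=\sum_{j=0}^m(c_j\varepsilon+\rho_j)\,dW^j_t,\qquad
\rho_j=(P_{\tau-t}-I)(c_j\sigma)-c_j(P_{\tau-t}-I)\sigma,\ } \tag{A.2}
$$
with all terms evaluated at time $t$ and at the point $y$. Since $(P_\theta-I)\phi=\int_0^\theta P_vA\phi\,dv$, Assumption 3.2 gives
$$
(\mathbb E\rho_j^2)^{1/2}\le(\Lambda^2+\Lambda^3)\Delta t.
$$

Equation (A.2) has bounded coefficients and square-integrable data. Hence $\mathbb E\sup_t\varepsilon(t)^2<\infty$, and the stochastic integrals in Itô's formula for $\varepsilon^2$ have mean zero. For almost every $t$,
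$$
\frac{d}{dt}\mathbb E\varepsilon^2=2\,\mathbb E\big[\varepsilon(c_0\varepsilon+\rho_0)\big]+\sum_{j=1}^m\mathbb E(c_j\varepsilon+\rho_j)^2\le2\kappa\big(\mathbb E\varepsilon^2+\Delta t^2\big),
$$
where $\kappa$ depends only on $\Lambda$ and $m$. Therefore
$$
\mathbb E\varepsilon(t)^2+\Delta t^2\le e^{2\kappa\Delta t}\big(\mathbb E\varepsilon(s)^2+\Delta t^2\big),\qquad s\le t\le\tau. \tag{A.3}
$$

**Global error.** Let $a_k=(\|\sigma(\tau_k)-u_k\|^2+\Delta t^2)^{1/2}$, so that $a_0=\Delta t$. Since $Q$ integrates against deterministic measures, Minkowski's inequality and Assumption 3.3 give $\|Q\phi\|\le e^{L\Delta t}\|\phi\|$. Apply (A.1) and (A.3) inductively with $s=\tau_k$ and $u=u_k$, and take the supremum over $y$:
$$
a_{k+1}\le e^{\kappa\Delta t}\big(e^{L\Delta t}a_k+\eta(\tau_k)\big).
$$
Thus $a_k\le e^{(\kappa+L)T}\big(\Delta t+\sum_{i<k}\eta(\tau_i)\big)$, which proves (3.2).

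**Local error.** Take $u=\sigma(s)$, so that $\mathbb E\varepsilon(s)^2\le\eta(s)^2$. Then (A.3) gives
$$
\mathbb E\varepsilon(\tau)^2\le e^{2\kappa\Delta t}\eta(s)^2+(e^{2\kappa\Delta t}-1)\Delta t^2,
$$
which is (3.1) with $p=3/2$. In the operator setting, (A.2) is the ordinary differential equation $\varepsilon'=c_0\varepsilon+\rho_0$ with $|\rho_0|\le C\Delta t$. Hence $|\varepsilon(\tau)|\le e^{\Lambda\Delta t}(\eta(s)+C\Delta t^2)$, which is (3.1) with $p=2$. ∎

### A.2 Proof of Lemma 4.2

The fundamental theorem of calculus, applied in each variable, gives
$$
\phi(x)=\phi(\mathbf R)+\sum_{U\ne\emptyset}(-1)^{|U|}\int_{[-R,R]^U}\mathbf 1_{\{x\le(z_U,\mathbf R)\}}\,\partial_U\phi(z_U,\mathbf R)\,dz_U. \tag{A.4}
$$
So $\phi(x)=\int\mathbf 1_{\{x\le z\}}\,\mu_\phi(dz)$ for a signed measure $\mu_\phi$ of total variation at most $\|\phi\|_{\rm HK}$. A product of indicators $\mathbf 1_{\{x\le z\}}$ is again such an indicator, so its quadrature error is at most $D^*(n)$ in absolute value. Integrating against $\mu_{\phi_1}\otimes\dots\otimes\mu_{\phi_\ell}$ proves the lemma. ∎

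### A.3 Proof of Theorem 4.3

By Theorem 3.1 and $N=T/\Delta t$, it suffices to show that
$$
\eta(\tau_k)\le C\big(\Delta t^2+\Gamma D^*(n)\big). \tag{A.5}
$$
By (A.4), $K(\mathbf R,y)\le K(x,y)+C_A$ for every $x$. Averaging over $x$ gives $K(\mathbf R,y)\le\Lambda+C_A$, and hence
$$
\sup_xK(x,y)\le\|K(\cdot,y)\|_{\rm HK}\le\Lambda+2C_A.
$$
Lemma 4.2, applied to the product $K(\cdot,y)\phi$, now yields
$$
\|(P_{\Delta t}-\widetilde T_n)\phi\|_\infty\le(\Lambda+2C_A)\,\|\phi\|_{\rm HK}\,D^*(n). \tag{A.6}
$$

**Under condition (a).** Put $\phi=\sigma(\tau_k)$ in (A.6) and take root mean squares. This proves (A.5).

**Under condition (b).** For $k=0$, put $\phi=\sigma_0$ in (A.6). For $k\ge1$, write $M=M_{\tau_{k-1},\tau_k}$ and $\psi=\sigma(\tau_{k-1})$. Estimate (3.1) with $Q=P_{\Delta t}$ gives
$$
\sigma(\tau_k)=MP_{\Delta t}\psi+w,\qquad\|w\|_\infty\le C\Delta t^2.
$$
Since $K\ge0$, (A.6) with $\phi=1$ shows that $\|\widetilde T_n\|_{\infty\to\infty}\le\Lambda+(\Lambda+2C_A)D^*(n)$. So the contribution of $w$ satisfies (A.5). For the other term, Fubini's theorem gives
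$$
\big((P_{\Delta t}-\widetilde T_n)(MP_{\Delta t}\psi)\big)(y)=\frac1{|\Omega|}\int_\Omega\psi(z)\operatorname{Err}\big(K(\cdot,y)\,M\,K(z,\cdot)\big)\,dz .
$$
Here $|\psi|\le\Lambda$, and the three factors have Hardy–Krause norms at most $\Lambda+2C_A$, $e^{\Lambda T}+C_B$ and $\Lambda+3C_A$. Lemma 4.2 bounds the expression by $C\Gamma D^*(n)$, which proves (A.5). ∎

### A.4 Proof of Proposition 4.6

**The hypotheses.** Reflect the data across the faces of $\Omega$, taking $\sigma_0$ odd, $h$ even, and $f$ as a vector field. This gives smooth data on the torus of side $4R$, and the Dirichlet problem is the periodic problem restricted to odd functions.

Let $\mathcal E$ be the odd part of the periodic Sobolev space $H^q$, with an integer $q>3r/2$ and a suitably scaled norm. It embeds in $C^r$. The operator $A$ generates a strongly continuous semigroup on $\mathcal E$ and on its domain, the odd part of $H^{q+2}$. Multiplication by each $c_j$ is uniformly bounded on both spaces. Picard iteration of (2.3) therefore gives a solution that is mean-square continuous in $H^{q+2}$ on $[0,T]$. This proves Assumption 3.2 and the bound in condition (a).

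The kernel $K$ is smooth, being a constant multiple of an alternating sum of reflections of the periodic kernel. The maximum principle gives $K\ge0$ and $P_{\Delta t}1\le e^{\omega\Delta t}$, where $\omega=\|\nabla\cdot f\|_\infty$. By (A.6),
$$
\|\widetilde T_n\|_{\infty\to\infty}\le e^{\omega\Delta t}+(\Lambda+2C_A)D^*(n),
$$
so Assumption 3.3 holds when $\Gamma D^*(n)\le\Delta t$.

**The local error.** Use (A.2) with $s=0$ and $u=\sigma_0$, and measure all terms in root mean square. By (A.6), $\varepsilon(0)=O(\Delta t^2)$. By (A.3), $\varepsilon(t)=O(\Delta t^{3/2})$ throughout the step. The integrals of $c_j\varepsilon$ and of $\rho_0$ are therefore $O(\Delta t^2)$, and
$$
\varepsilon(\Delta t)=\sum_{j=1}^m\int_0^{\Delta t}\rho_j\,dW^j_t+O(\Delta t^2).
$$
For $j\ge1$, strong continuity of $P_t$ and mean-square continuity of $\sigma$ in $H^{q+2}$ give, uniformly for $t\in[0,\Delta t]$,
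$$
\rho_j=(\Delta t-t)\big(A(h_j\sigma_0)-h_jA\sigma_0\big)(y)+o(\Delta t).
$$
The Itô isometry now gives the stated formula. ∎
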